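\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}

\title{\bf Integral Input-to-State Stability of Scalar Parabolic PDEs with Slowly Growing Nonlinearities Is Decided by the Zero Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize integral input-to-state stability (iISS) of scalar, time-invariant, semilinear parabolic equations with Dirichlet boundary inputs on smooth bounded domains. We assume that, for states of size at most $R$, the Lipschitz constants of the nonlinearity are $o(\log^2R)$ in the state and $o(\log R)$ in the gradient. Such an equation is iISS in $L^p$, $1\le p<\infty$, if and only if all its undisturbed solutions exist globally and converge to zero. No decay rate, sign condition or Lyapunov function is required. For globally Lipschitz nonlinearities the gain with respect to the $L^1\cap L^q$ norm of the input, $q>2p$, is linear and depends on the nonlinearity only through its Lipschitz constants.

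The growth condition is sharp. With $O$ in place of $o$, a forward complete and uniformly globally asymptotically stable equation can have unbounded solutions under bounded boundary inputs of arbitrarily short total duration.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) bounds the state of a control system in terms of the amplitude of the disturbance. Integral ISS (iISS) \cite{Son98} uses the energy of the disturbance instead, and so applies also to systems which cannot withstand a large persistent input. Both properties imply global asymptotic stability of the undisturbed system. The converse fails already for forward complete ordinary differential equations \cite{ASW00}. Even a globally exponentially stable one may be driven to infinity by an exponentially decaying additive input \cite{TeH04}.

For nonlinear parabolic equations with Dirichlet boundary disturbances, Mironchenko, Karafyllis and Krstic \cite{MKK18,MKK19} used monotonicity to show that it suffices to test ISS on constant inputs. For the linear heat equation they showed that the zero input suffices. Their reduction says nothing about iISS, since a nonzero constant input has infinite energy. \emph{We ask which inputs must be tested to decide whether a nonlinear parabolic equation is iISS.}

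For linear systems with boundary inputs, iISS is an admissibility property \cite{JNPS18}, and it has recently been shown to coincide with ISS for essentially bounded inputs \cite{APS26}. Stability without inputs implies iISS for bilinear systems with bounded or suitably admissible input operators \cite{MiI16,HJS22}, and for generalized bilinear systems \cite{MRH22}. In all these results the undisturbed system is exponentially stable.

For general nonlinear systems, under regularity assumptions, iISS is equivalent to uniform asymptotic stability without inputs together with a uniform bound on the states reachable with bounded energy \cite{ASW00b,MRH22}. The second property has to be verified separately. For semilinear parabolic equations, ISS and iISS estimates have been derived from Lyapunov functionals under structural conditions on the nonlinearity, see \cite{MiI15,Sch20,ZhZ26}. Integral norms of Dirichlet inputs are singled out as a difficulty in \cite{Sch20}. We know of no earlier result which obtains iISS of a general class of such equations from convergence of the undisturbed solutions alone.

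\emph{We show that for scalar, time-invariant equations satisfying the logarithmic growth condition (H2) below, the zero input is the only one that has to be tested.} The condition holds for all globally Lipschitz nonlinearities. The corresponding statement for ISS is false (Example~\ref{ex:notISS}).

The argument has three parts.

In Section~\ref{sec:abstract} we show that \emph{a globally attractive monotone map which satisfies a Harnack inequality has a linear gain with respect to summable inputs}. The proof uses a path of points of decay, obtained by interpolating iterates. This construction comes from small-gain theory \cite{DRW10,Rue10}. The new point is that the Harnack inequality makes the path bi-Lipschitz in the order sense, with constants independent of the decay rate.

In Section~\ref{sec:pde} we apply this to the solution map of the parabolic equation and prove that \emph{under (H2), global attractivity is equivalent to iISS}. The Harnack inequality we need is known in qualitative form \cite{FGS86,HPS07}, but we have to track its constant. We then match the time step to the Lipschitz constant, a device which also produces logarithmic growth conditions in controllability theory \cite{FCZ00,LeB20}.

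In Section~\ref{sec:sharp} we show that \emph{the equivalence fails if $o$ is replaced by $O$ in (H2)}. The example is one-dimensional and its nonlinearity depends on the gradient.

\medskip\noindent\textbf{Notation.}
We write $\R_+=[0,\infty)$, $a_+=\max\{a,0\}$ and $x[t]=x(t,\cdot)$. The norm of $L^p(G)$ is $\|\cdot\|_p$, and $C_0(\overline G)$ is the space of continuous functions vanishing on $\partial G$. The classes $\K$, $\Kinf$, $\KL$ of comparison functions are the usual ones, see \cite{MKK18}.

\section{Parabolic equations as monotone control systems}

Let $G\subset\R^n$ be bounded, open and connected, with $C^\infty$ boundary. Let $A=\sum_{i,j}a_{ij}(z)\partial_i\partial_j$ be uniformly elliptic, with $a_{ij}=a_{ji}\in C^\infty(\overline G)$. We study
\begin{equation}\label{eq:sys}
x_t=Ax+f(z,x,\nabla x)\ \text{ in }G,\qquad x=u\ \text{ on }\partial G,\qquad x[0]=x_0 .
\end{equation}
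A pair $(x_0,u)$ is \emph{admissible} if $x_0\in C(\overline G)$, $u\in C(\R_+\times\partial G)$ and $u[0]=x_0$ on $\partial G$. We always assume:
\begin{itemize}
\item[(H1)] $f:\overline G\times\R\times\R^n\to\R$ is locally Lipschitz and $f(z,0,0)=0$. For every $R>0$ there is $\Lambda\ge1$ such that
\[
|f(z,w_1,\xi_1)-f(z,w_2,\xi_2)|\le\Lambda^2|w_1-w_2|+\Lambda|\xi_1-\xi_2|
\]
for all $z,\xi_1,\xi_2$ and $|w_1|,|w_2|\le R$. The least such $\Lambda\ge 1$ is denoted by $\ell(R)$.
\end{itemize}

By classical theory \cite{Fri83,Lie96}, each admissible pair has a unique maximal solution $x[t]=\phi(t,x_0,u)$. It is continuous up to the parabolic boundary, is of class $C^{1,2}$ in the interior, and exists as long as it stays bounded. The system is \emph{forward complete} if all these solutions are global.

We use the comparison principle in the following form. Let $v$ have the regularity just described in a cylinder, and let $v\le0$ on its parabolic boundary. If $v_t-Av\le \mathrm{const}\cdot(v+|\nabla v|)$ wherever $v>0$, then $v\le0$. In particular, $\phi$ is monotone in $x_0$ and $u$.

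For an input $u$ put
\[
U(t)=\max_{z\in\partial G}|u(t,z)|,\qquad N_q(u)=\|U\|_{L^1(\R_+)}+\|U\|_{L^q(\R_+)}.
\]

\begin{definition}
System \eqref{eq:sys} is called
\begin{enumerate}[(i)]
\item \emph{globally attractive at zero} if for every $x_0\in C_0(\overline G)$ the solution $\phi(t,x_0,0)$ is global and tends to $0$ in $L^1(G)$;
\item \emph{0-UGAS in $L^p$} if these solutions are global and $\|\phi(t,x_0,0)\|_p\le\beta(\|x_0\|_p,t)$ for some $\beta\in\KL$;
\item \emph{iISS in $L^p$} if it is forward complete and there are $\beta\in\KL$, $\gamma\in\Kinf$, $\mu\in\K$ such that for all admissible pairs and all $t\ge0$
\[
\|\phi(t,x_0,u)\|_p\le\beta(\|x_0\|_p,t)+\gamma\Big(\int_0^t\mu(U(s))\,ds\Big).
\]
\end{enumerate}
\end{definition}

\section{Monotone systems with summable inputs}\label{sec:abstract}

Let $X$ be a normed vector lattice with positive cone $X_+$. Fix $\rho\in X_+\setminus\{0\}$ and put $|x|_\rho=\inf\{s\ge0:x\le s\rho\}$ for $x\in X_+$. Let $T:X_+\to X_+$ be monotone, with $T0=0$.

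\begin{definition}
$T$ has the \emph{Harnack property} with constants $H\ge1$ and $S>0$ if
\begin{equation}\label{eq:har}
H^{-1}|Tx-Ty|_\rho\,\rho\ \le\ Tx-Ty\ \le\ H|x-y|_\rho\,\rho
\qquad\text{for }0\le y\le x\le S\rho .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:abs}
Let $T$ have the Harnack property, and let $\|T^kx\|_X\to0$ for all $x\in X_+$. Consider
\begin{equation}\label{eq:disc}
y_0=0,\qquad y_{k+1}=Ty_k+d_k\rho,\qquad d_k\ge0,\qquad \sum_kd_k\le S/H^3 .
\end{equation}
\begin{enumerate}[(i)]
\item For all $k$ we have $|y_k|_\rho\le H\sum_{j<k}d_j$.
\item For every $\eta>0$ there is $L_0$, independent of $(d_k)$, such that
\[
|y_{k+L}|_\rho\le\eta+H^L\sum_{j=k}^{k+L-1}d_j\qquad\text{for all }k\ge0,\ L\ge L_0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a large point of decay.}
Put $r=S/H$ and $x_k=T^k(r\rho)$. Suppose that $|x_{k-1}|_\rho\le S$, which is true for $k=1$. Then \eqref{eq:har} with $y=0$ gives
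\begin{equation}\label{eq:xk}
x_k\ge H^{-1}|x_k|_\rho\,\rho .
\end{equation}
If $|x_k|_\rho\ge S$, then $x_k\ge x_0$, and so $x_{jk}\ge x_0$ for all $j$. This contradicts attractivity. By induction, $|x_k|_\rho\le S$ and \eqref{eq:xk} hold for all $k\ge1$. Since $\|x_k\|_X\to0$, it follows that $|x_k|_\rho\to0$.

Let $N\ge1$ be the first index with $x_N\le x_0$, and put $w_0=x_0\wedge\dots\wedge x_{N-1}$. For $1\le k<N$ we have $|x_k|_\rho>r$. Hence
\[
(r/H)\rho\le w_0\le r\rho,\qquad Tw_0\le x_1\wedge\dots\wedge x_N\le w_0 .
\]

\emph{Step 2: a path of points of decay.}
The sequence $w_k=T^kw_0\le x_k$ decreases to $0$. Put $l_k=|w_k-w_{k+1}|_\rho$. By \eqref{eq:har},
\[
H^{-1}l_k\rho\le w_k-w_{k+1}\le l_k\rho\qquad(k\ge1),
\]
so $s_k=\sum_{j\ge k}l_j$ is finite. Define $\Omega(0)=0$ and $\Omega(s_k)=w_k$ for $k\ge1$, interpolate affinely, and set $\Omega(s)=w_1+(s-s_1)\rho$ for $s\ge s_1$. Then
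\begin{equation}\label{eq:path}
H^{-1}(s'-s)\rho\le\Omega(s')-\Omega(s)\le(s'-s)\rho\qquad(0\le s\le s').
\end{equation}
For $0<s\le r/H$ there is $k\ge0$ with $w_{k+1}\le\Omega(s)\le w_k$. Indeed, this is clear for $s\le s_1$, and otherwise $w_1\le\Omega(s)\le s\rho\le w_0$. Thus $T\Omega(s)\le w_{k+1}\le\Omega(s)$. The inequality $T\Omega(s)\le\Omega(s)$ also holds for $s=0$.

\emph{Step 3: the estimates.}
Put $\sigma_k=H\sum_{j<k}d_j\le r/H$. If $y_k\le\Omega(\sigma_k)$, then Step 2 gives
\[
y_{k+1}\le\Omega(\sigma_k)+d_k\rho\le\Omega(\sigma_{k+1}).
\]
So $y_k\le\Omega(\sigma_k)\le\sigma_k\rho$ for all $k$, which is (i).

Since $T^iy_k\le y_{k+i}\le S\rho$, the numbers $\Delta_i=|y_{k+i}-T^iy_k|_\rho$ satisfy $\Delta_0=0$ and $\Delta_{i+1}\le H\Delta_i+d_{k+i}$. Moreover $y_k\le r\rho$, so $|T^Ly_k|_\rho\le|x_L|_\rho\le\eta$ for large $L$. This proves (ii).
\end{proof}

\begin{example}
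Let $X=\R^n$ and $\rho=(1,\dots,1)$. Suppose that $T$ is $C^1$ and that all entries of its Jacobian lie in $[a,b]$ with $a>0$. Then \eqref{eq:har} holds for every $S$ with $H=\max\{b/a,nb\}$. If the iterates of $T$ tend to zero, however slowly, then $H$ bounds the gain of \eqref{eq:disc} from $\ell^1$ to $\ell^\infty$.
\end{example}

\section{Integral input-to-state stability of nonlinear parabolic equations}\label{sec:pde}

We first prove the Harnack property for the solution map. Then we construct supersolutions which account for the recent input and for the initial state. Proposition~\ref{prop:key} combines them with Proposition~\ref{prop:abs}, and the main theorems follow.

Fix $1\le p<\infty$ and $2p<q<\infty$. In this section $C,c>0$ denote varying constants which depend only on $G,A,p,q$.

Choose $\rho\in C^\infty(\overline G)$, positive in $G$, such that on $\partial G$
\[
\rho=0,\qquad\alpha:=\sum_{i,j}a_{ij}\partial_i\rho\,\partial_j\rho=1 .
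\]
Then $\rho$ is comparable to the distance from $\partial G$, and $|\alpha-1|\le C\rho$. Fix $\delta\in(0,\max\rho)$ with $\alpha\ge1/2$ on $\{\rho\le\delta\}$.

For a parameter $\Lambda\ge1$ put
\[
\tau=1/\Lambda,\qquad Pv=v_t-Av-\Lambda|\nabla v| .
\]
The operator $P$ is positively homogeneous and $P(v+\tilde v)\ge Pv+P\tilde v$. Constants and powers of $\Lambda$ will be absorbed in factors $e^{C\Lambda}$.

A \emph{$\Lambda$-solution} is a function $v\ge0$ with the regularity of solutions of \eqref{eq:sys} which vanishes on $\partial G$ and satisfies
\[
|v_t-Av|\le\Lambda^2v+\Lambda|\nabla v| .
\]
If two ordered solutions of \eqref{eq:sys} have the same input and take values in $[-R,R]$, their difference is a $\Lambda$-solution for every $\Lambda\ge\ell(R)$.

\begin{lemma}\label{lem:B}
There are $b_1,b_2\ge1$, depending only on $G$ and $A$, such that
\[
B_\theta(t,z)=e^{b_2\Lambda^2t}\big(1-e^{-b_1\Lambda\rho(z)-\theta(t)}\big)
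\]
satisfies $PB_\theta\ge1$ for $t\ge0$ whenever $\theta\ge0$ and $|\theta'|\le\Lambda^2$. Every $\Lambda$-solution satisfies
\begin{align}
\|v[t]\|_\infty&\le e^{\Lambda^2h}\|v[t-h]\|_\infty, &&0<h\le t,\label{eq:sup}\\
v[t]&\le Ch^{-1/2}\|v[t-h]\|_\infty\,\rho, &&0<h\le\min\{t,\Lambda^{-2}\}.\label{eq:grad}
\end{align}
\end{lemma}

\begin{proof}
With $E=e^{-b_1\Lambda\rho-\theta}\in(0,1]$ we compute
\[
e^{-b_2\Lambda^2t}PB_\theta\ge\Lambda^2\big[b_2(1-E)+E(b_1^2\alpha-Cb_1-1)\big].
\]
For large $b_1$ the bracket is at least $1$ on $\{\rho\le\delta\}$. Elsewhere $1-E\ge1-e^{-b_1\delta}$, and the bracket is at least $1$ for large $b_2$.

Estimate \eqref{eq:sup} follows from the comparison principle. For \eqref{eq:grad}, form $B_\theta$ with $h^{-1/2}\ge\Lambda$ in place of $\Lambda$ and with $\theta(s)=1-s/h$. Since $B_\theta[0]\ge1/2$, comparison gives
\[
e^{-\Lambda^2s}v[t-h+s]\le2\|v[t-h]\|_\infty B_\theta[s]\qquad(0\le s\le h).
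\]
Now take $s=h$.
\end{proof}

\begin{lemma}\label{lem:har}
For every $\Lambda$-solution $v$ on $[0,\tau]$ there is $m\ge0$ with
\[
e^{-C\Lambda}m\rho\le v[\tau]\le e^{C\Lambda}m\rho .
\]
\end{lemma}

\begin{proof}
Let $m=v(t',z')$ be the minimum of $v$ on $[3\tau/4,\tau]\times\{\rho\ge\delta\}$.

\emph{Step 1: an interior bound.}
The function $v$ solves a linear equation whose first and zeroth order coefficients are measurable and bounded by $\Lambda$ and $\Lambda^2$. The Krylov--Safonov inequality \cite{KrS81}, after rescaling, gives
\[
v(s-r^2,y)\le Cv(s,y')
\]
whenever $0<r\le1/\Lambda$, $2r^2\le s\le\tau$, $|y-y'|\le r$ and $\operatorname{dist}(y,\partial G)\ge2r$.

Let $t\in[\tau/4,\tau/2]$ and $z\in G$. Since $G$ is smooth and connected, $z$ can be joined to $z'$ by a curve of length at most $C$ whose distance from $\partial G$ at arc length $l$ is at least $c(\rho(z)+l)$. Follow it in steps of length $r=c_1\min\{\rho(z)+l,1/\Lambda\}$, shortening the last step. For a small fixed $c_1$ the inequality applies to each step, and the total time used is $\sum r^2\le Cc_1/\Lambda\le\tau/4$. There are at most $C(\Lambda+|\log\rho(z)|)$ steps. The time remaining until $t'$ is spent at $z'$ in at most $C\Lambda$ further steps. Hence, for some $\nu>0$ depending only on $G$ and $A$,
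\begin{equation}\label{eq:chain}
v(t,z)\le e^{C\Lambda}m\,\rho(z)^{-\nu}\qquad(\tau/4\le t\le\tau/2).
\end{equation}

\emph{Step 2: the upper bound.}
For $0<s\le\Lambda^{-2}/4$ put $M(s)=\|v[\tau/4+s]\|_\infty$. Multiplying \eqref{eq:chain} by the $\nu$-th power of \eqref{eq:grad} with $h=s/2$ gives
\[
M(s)^{\nu+1}\le e^{C\Lambda}m\,s^{-\nu/2}M(s/2)^\nu .
\]
So the finite number $Q=\sup_ss^{\nu/2}M(s)$ satisfies $Q^{\nu+1}\le e^{C\Lambda}mQ^\nu$. Thus $M(\Lambda^{-2}/4)\le e^{C\Lambda}m$, and the upper bound follows from \eqref{eq:sup} and \eqref{eq:grad}.

\emph{Step 3: the lower bound.}
It is clear on $\{\rho\ge\delta\}$. On $[3\tau/4,\tau]\times\{\rho\le\delta\}$ consider
\[
\underline v=m\,e^{-\Lambda^2t-b\Lambda\delta}\Big(e^{b\Lambda(\rho-4\delta\Lambda(\tau-t))}-1\Big).
\]
Since $\alpha\ge1/2$, a large fixed $b$ gives $\underline v_t-A\underline v+\Lambda|\nabla\underline v|+\Lambda^2\underline v\le0$, while $v$ satisfies the opposite inequality. We have $\underline v\le0$ for $t=3\tau/4$ and for $\rho=0$, and $\underline v\le m$ for $\rho=\delta$. Therefore $v[\tau]\ge\underline v[\tau]\ge e^{-C\Lambda}m\rho$.
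\end{proof}

The next lemma provides a substitute for the Poisson kernel.

\begin{lemma}\label{lem:K}
There is a smooth function $K\ge0$ on $\R_+\times G$ such that $PK\ge0$ and, for $0<t\le2\tau$,
\begin{equation}\label{eq:K}
K(t,z)\le e^{C\Lambda}\overline K(t,z),\qquad\overline K:=\frac{\rho}{(t+\rho^2)^{3/2}},\qquad
\lim_{\rho(z)\to0}\int_0^tK(t',z)\,dt'=1 .
\end{equation}
\end{lemma}

\begin{proof}
For a function $g(t,y)$ of one space variable,
\[
P[g(t,\rho)]\ge g_t-g_{yy}-C\Lambda\big(|g_y|+\rho|g_{yy}|\big).
\]
Put $s=y/\sqrt t$ and
\[
K_1=\frac{s\,e^{-s^2/4}}{2\sqrt\pi\,t},\qquad K_2=\frac{\Theta(s)}{\sqrt t},\qquad
\Theta(s)=e^{-s^2/4}\int_0^se^{r^2/4-r}\,dr .
\]
The half-line Poisson kernel $K_1$ solves the heat equation and has time integral $1$. Hence, evaluating at $y=\rho$,
\[
PK_1\ge-C_1\Lambda t^{-3/2}e^{-s}.
\]
We have $\Theta'+s\Theta/2=e^{-s}$, which gives $(\partial_t-\partial_y^2)K_2=t^{-3/2}e^{-s}$. Since $r^2/4-r\le s^2/4-s+1$ for $0\le r\le s$, we get $0\le\Theta\le se^{1-s}$. The differential equation then yields $|\Theta'|+s|\Theta''|\le C(1+s)^4e^{-s}$. By Young's inequality,
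\[
PK_2\ge\big(t^{-3/2}-C\Lambda t^{-1}(1+s)^4\big)e^{-s}\ge\tfrac12t^{-3/2}e^{-s}-C_2\Lambda^3 .
\]
Consequently $K=K_1+2C_1\Lambda K_2+2C_1C_2\Lambda^4B_0$ satisfies $PK\ge0$. For $z\in G$ the terms $K_1,K_2$ vanish to infinite order at $t=0$.

For $t\le2\tau$ we have $K_1\le C\overline K$, $K_2\le C\sqrt t\,\overline K$ and $B_0\le e^{C\Lambda}\rho$. This gives the bound in \eqref{eq:K}. It also shows that the integrals of $K_2$ and $B_0$ over $[0,t]$ tend to zero with $\rho(z)$, while that of $K_1$ tends to $1$.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $0\le Z_0\in C_0(\overline G)$, and let $Z$ solve $PZ=0$ with zero boundary values and $Z[0]=Z_0$. Then for $0<t\le\tau$
\[
\|Z[t]\|_p\le e^{C\Lambda}\|Z_0\|_p,\qquad
\|Z[t]\|_\infty\le e^{C\Lambda}t^{-n/2}\|Z_0\|_p,\qquad
Z[\tau]\le e^{C\Lambda}\|Z_0\|_p\,\rho .
\]
\end{lemma}

\begin{proof}
The function $Z\ge0$ solves a linear equation $Z_t=\operatorname{div}(a\nabla Z)+b\cdot\nabla Z$ with $|b|\le C\Lambda$. Extend the coefficients to $\R^n$. Then $Z$ lies below the solution of the Cauchy problem with initial value $Z_0$.

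Let $g_t$ be the heat kernel of $\R^n$. By Aronson's theorem \cite{Aro68}, the fundamental solution over a time $t\le1$ is at most $Cg_{Ct}$, with $C$ depending only on $n$, the ellipticity and $\sup|b|$. After rescaling, the bound holds for $t\le\Lambda^{-2}$ with $C$ independent of $\Lambda$. Composing at most $\Lambda+1$ such steps gives $Z[t]\le e^{C\Lambda}g_{Ct}*Z_0$. This proves the first two estimates. The third follows from the second and \eqref{eq:grad}.
\end{proof}

We return to \eqref{eq:sys} and introduce the growth condition.
\begin{itemize}
\item[(H2)] $\ell(R)=o(\log R)$ as $R\to\infty$.
\end{itemize}

\begin{proposition}\label{prop:key}
There are $\varepsilon_0,C_*>0$, depending only on $G,A,p,q$, with the following property. Let (H1) hold and let \eqref{eq:sys} be globally attractive at zero. Let $0<\varepsilon\le\varepsilon_0$, and suppose that $\ell(R')\le\varepsilon\log R'$ for all $R'\ge R$. Put $\Lambda=\varepsilon\log R$. Then for all admissible pairs with $r:=\|x_0\|_p+N_q(u)\le\sqrt R$:
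\begin{enumerate}[(i)]
\item the solution is global and $\|x[t]\|_p\le e^{C_*\Lambda}r$ for all $t\ge0$;
\item for every $\eta>0$ we have $\|x[t]\|_p\le\eta$ at some time $t\le t_\eta$, where $t_\eta$ does not depend on the pair.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $r>0$. Note that $\Lambda\ge\ell(R)\ge1$ and $e^{C\Lambda}=R^{C\varepsilon}$. We take $\varepsilon_0$ so small that
\begin{equation}\label{eq:small}
e^{C\Lambda}r\le R
\end{equation}
for each of the finitely many constants $C$ below. None of them depends on $\varepsilon$.

\emph{Step 1: the discrete system.}
Let $X=C_0(\overline G)$ with the $L^1$ norm, $T=\phi(\tau,\cdot,0)$ and $S=Re^{-\Lambda}/\max\rho$. If $0\le y\le S\rho$, comparison gives
\[
0\le\phi(t,y,0)\le e^{\Lambda^2t}\|y\|_\infty\le R\qquad(0\le t\le\tau).
\]
Ordered differences of such solutions are $\Lambda$-solutions. By Lemmas~\ref{lem:B} and \ref{lem:har}, $T$ has the Harnack property with constants $H=e^{C\Lambda}$ and $S$.

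Extend $U$ continuously to negative times, by a short ramp to zero, so that $\|U\|_{L^1(\R)}+\|U\|_{L^q(\R)}\le2r$. With a constant $C_0$ to be fixed in Step 2, put
\[
d_0=e^{C_0\Lambda}\Big(\|x_0\|_p+\int_{-\tau}^0U\Big),\qquad
d_k=e^{C_0\Lambda}\int_{(k-1)\tau}^{k\tau}U\quad(k\ge1).
\]
By \eqref{eq:small}, $\sum d_k\le S/H^3$. Define $y_k$ by \eqref{eq:disc}, and let $Y_k[t]=\phi(t-k\tau,y_k,0)$ on $I_k=[k\tau,(k+1)\tau]$. Proposition~\ref{prop:abs}(i) gives
\begin{equation}\label{eq:Y}
0\le Y_k\le e^{C\Lambda}r\le R .
\end{equation}

\emph{Step 2: comparison.}
Let $[0,t_*)$ be the maximal interval of existence of $x$. Put
\[
\lambda(t)=\varepsilon^2\log^2\big(R+\|x[t]\|_\infty\big),\qquad\Gamma(t)=\int_0^{t_+}\lambda(s)\,ds .
\]
Suppose that $0\le t_1<t_*$ is such that
\begin{equation}\label{eq:boot}
\Gamma(t)-\Gamma(t-2\tau)\le5\Lambda\qquad\text{for all }t\le t_1 .
\end{equation}
For $t\in I_k$, $t\le t_1$, define
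\[
V_k(t,z)=\int_{(k-1)\tau}^te^{\Gamma(t)-\Gamma(s)}K(t-s,z)U(s)\,ds .
\]
By Lemma~\ref{lem:K}, $PV_k\ge\lambda V_k$, and $V_k$ extends continuously to $\partial G$ with value $U(t)$. Let $Z$ be given by Lemma~\ref{lem:Z} with $Z_0=(|x_0|-V_0[0])_+$. Put $W_0=V_0+e^\Gamma Z$, and $W_k=V_k$ for $k\ge1$. Then $W_k\ge0$ and $PW_k\ge\lambda W_k$. We claim that
\begin{equation}\label{eq:comp}
x[t]\le Y_k[t]+W_k[t]\qquad(t\in I_k,\ t\le t_1).
\end{equation}

This holds at $t=0$ and on $\partial G$. Put $v=x-Y_k$. Changing first the second and then the third argument of $f$, and using \eqref{eq:Y}, we find
\[
v_t-Av\le\lambda|v|+\Lambda|\nabla v| .
\]
By the comparison principle for $v-W_k$, inequality \eqref{eq:comp} propagates from $t=k\tau$ through $I_k$. At $t=(k+1)\tau\le t_1$ we have
\[
V_k-V_{k+1}=\int_{(k-1)\tau}^{k\tau}e^{\Gamma(t)-\Gamma(s)}K(t-s,\cdot)U(s)\,ds
\le e^{C\Lambda}\rho\int_{(k-1)\tau}^{k\tau}U,
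\]
by \eqref{eq:boot} and \eqref{eq:K}, because $t-s\in[\tau,2\tau]$. For $k=0$ we also have $e^{\Gamma(\tau)}Z[\tau]\le e^{C\Lambda}\|x_0\|_p\,\rho$. These two constants do not involve $C_0$, and we choose $C_0$ larger than both. Then at $t=(k+1)\tau$
\[
x\le Ty_k+d_k\rho+V_{k+1}=Y_{k+1}+W_{k+1},
\]
which proves \eqref{eq:comp} by induction.

The function $-x$ solves \eqref{eq:sys} with the nonlinearity $-f(z,-w,-\xi)$, which satisfies the same assumptions. So the argument applies to $-x$, with the same $d_k$ and $W_k$. Consequently
\begin{equation}\label{eq:abs}
|x[t]|\le e^{C\Lambda}r+W_k[t]\qquad(t\in I_k,\ t\le t_1).
\end{equation}

\emph{Step 3: proof of (i).}
Let $U^*(t)=\sup_{h>0}h^{-1}\int_{t-h}^tU$. The Hardy--Littlewood maximal theorem and $q>2$ give $\|U^*\|_{L^2(\R)}\le C\|U\|_{L^2(\R)}\le Cr$. The function $\overline K(\cdot,z)$ is decreasing and has integral $2$, so $V_k\le e^{C\Lambda}U^*$. By \eqref{eq:abs}, Lemma~\ref{lem:Z} and \eqref{eq:small},
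\begin{equation}\label{eq:inf}
\|x[t]\|_\infty\le R\big(1+t^{-n/2}+U^*(t)/r\big)\qquad(0<t\le t_1).
\end{equation}
Therefore
\[
\lambda(t)\le2\Lambda^2+2\varepsilon^2\log^2\big(2+t^{-n/2}+U^*(t)/r\big).
\]
The integral of the squared logarithm over any interval of length at most $2$ is at most $C$. For small $\varepsilon_0$ we get
\[
\Gamma(t)-\Gamma(t-2\tau)\le4\Lambda+C\varepsilon^2<5\Lambda\qquad(t\le t_1).
\]
This improves \eqref{eq:boot} strictly. By continuity, \eqref{eq:boot} holds for every $t_1<t_*$. Since $U^*$ is locally bounded, \eqref{eq:inf} gives $t_*=\infty$.

The norm of $\overline K(\cdot,z)$ in $L^{q/(q-1)}(\R_+)$ is $C\rho(z)^{-2/q}$, and $\rho^{-2/q}\in L^p(G)$ because $q>2p$. H\"older's inequality yields
\begin{equation}\label{eq:Vp}
\|V_k[t]\|_p\le e^{C\Lambda}\|U\|_{L^q((k-1)\tau,\,t)} .
\end{equation}
Together with \eqref{eq:abs} and Lemma~\ref{lem:Z}, this proves (i).

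\emph{Step 4: proof of (ii).}
Choose $L\ge1$ as in Proposition~\ref{prop:abs}(ii), for both $x$ and $-x$. For $k\ge1$ put $J_k=[(k-1)\tau,(k+L)\tau]$. By \eqref{eq:comp} and \eqref{eq:Vp},
\[
\|x[(k+L)\tau]\|_p\le C\eta+e^{C\Lambda}H^L\big(\|U\|_{L^1(J_k)}+\|U\|_{L^q(J_k)}\big).
\]
Among any $i$ non-overlapping intervals $J_k$ there is one with $\int_{J_k}(U+U^q)\le(R^{1/2}+R^{q/2})/i$. For a large $i$, independent of the pair, the last term above is then at most $\eta$. Since $\eta$ is arbitrary, (ii) follows.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $1\le p<\infty$, $2p<q<\infty$. Then the following properties of \eqref{eq:sys} are equivalent.
\begin{enumerate}[(i)]
\item It is globally attractive at zero.
\item It is 0-UGAS in $L^p$.
\item It is iISS in $L^p$.
\item It is forward complete, and for every $\kappa>0$ there are $\beta\in\KL$ and $M>0$ such that for all admissible pairs and all $t\ge0$
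\[
\|\phi(t,x_0,u)\|_p\le\beta(\|x_0\|_p,t)+M\big(N_q(u)+N_q(u)^{1+\kappa}\big).
\]
\end{enumerate}
In (iii) one can take $\mu(s)=s+s^q$. In particular, iISS does not depend on $p\in[1,\infty)$.
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate.

(i)$\Rightarrow$(iv). Choose $\varepsilon\le\varepsilon_0$ with $2C_*\varepsilon\le\kappa$. By (H2), Proposition~\ref{prop:key} applies for all $R$ above some $R_\varepsilon>1$. Taking $R=\max\{R_\varepsilon,r^2\}$, we obtain
\begin{equation}\label{eq:ugs}
\|\phi(t,x_0,u)\|_p\le\sigma\big(\|x_0\|_p+N_q(u)\big),\qquad\sigma(r)=M'(r+r^{1+\kappa}),
\end{equation}
for some $M'>0$. On a bounded time interval every input agrees with one for which $N_q$ is finite. Hence the system is forward complete.

Define
\[
\omega(a,t)=\sup\Big\{\big(\|\phi(t',x_0,u)\|_p-\sigma(2N_q(u))\big)_+:\ t'\ge t,\ \|x_0\|_p\le a,\ N_q(u)<\infty\Big\}.
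\]
By \eqref{eq:ugs}, $\omega(a,t)\le\sigma(2a)$, and only inputs with $N_q(u)\le a$ contribute. For these, Proposition~\ref{prop:key}(ii) shows that the norm of the state is at most $\eta$ at some time before a common $t_\eta$. Restarting \eqref{eq:ugs} at that time gives $\omega(a,t_\eta)\le\sigma(2\eta)$. Thus $\omega$ is nondecreasing in $a$ and decreases to zero in $t$. It is bounded by the $\KL$ function
\begin{equation}\label{eq:KL}
\beta(a,t)=ae^{-t}+\int_1^2\!\!\int_0^1\omega\big(\theta a,(t-s)_+\big)\,ds\,d\theta ,
\end{equation}
which proves (iv).

(iv)$\Rightarrow$(iii). By causality we may replace $u$ after time $t$ by an arbitrarily short ramp to zero. So $N_q(u)$ in (iv) may be replaced by $I+I^{1/q}$, where $I=\int_0^t(U+U^q)\,ds$.
\end{proof}

For globally Lipschitz nonlinearities the gain is linear, and it does not deteriorate when the undisturbed solutions decay slowly.

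\begin{theorem}\label{thm:lip}
Assume (H1) with $\ell(R)\le\Lambda$ for all $R$, and let $1\le p<\infty$, $2p<q<\infty$. If \eqref{eq:sys} is globally attractive at zero, then there is $\beta\in\KL$ such that for all admissible pairs and all $t\ge0$
\[
\|\phi(t,x_0,u)\|_p\le\min\big\{\beta(\|x_0\|_p,t),\,e^{C\Lambda}\|x_0\|_p\big\}+e^{C\Lambda}N_q(u).
\]
The constant $C$ depends only on $G,A,p,q$.
\end{theorem}

\begin{proof}
Repeat the proof of Proposition~\ref{prop:key} with the given $\Lambda$ and with $\lambda\equiv\Lambda^2$. Then \eqref{eq:boot} is automatic. The number $R$ is now independent of $\Lambda$, so \eqref{eq:small} can be arranged for any bounded range of $r$. Both conclusions of the proposition therefore hold on every such range. This gives \eqref{eq:ugs} with $\sigma(r)=e^{C_*\Lambda}r$, and $\beta$ is constructed as before.
\end{proof}

\begin{example}\label{ex:notISS}
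Consider $x_t=x_{zz}+x-x/(1+x^2)$ on $G=(0,\pi)$. If $s>0$ solves $\dot s=-s/(1+s^2)$, then $s(t)\sin z$ is a supersolution and $-s(t)\sin z$ is a subsolution. With \eqref{eq:grad} this shows global attractivity, so Theorem~\ref{thm:lip} applies. For $x_0\equiv1$ and $u\equiv1$, however,
\[
\frac d{dt}\int_0^\pi x\sin z\,dz=2-\int_0^\pi\frac{x\sin z}{1+x^2}\,dz\ge1 .
\]
Thus iISS cannot be replaced by ISS in Theorem~\ref{thm:main}.
\end{example}

\section{Sharpness of the growth condition}\label{sec:sharp}

In this section $G=(0,\pi)$, $A=\partial_z^2$ and $\rho=\sin z$.

\begin{theorem}\label{thm:sharp}
There is a function $f$ satisfying (H1) with $\ell(R)=O(\log R)$ such that:
\begin{enumerate}[(i)]
\item system \eqref{eq:sys} is forward complete and 0-UGAS in $L^p$ for every $1\le p<\infty$;
\item for every $\eta>0$ there is an admissible pair with $0\le u\le1$ such that $\{t:U(t)>0\}$ has measure less than $\eta$ and $\sup_t\|\phi(t,x_0,u)\|_1=\infty$.
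\end{enumerate}
In particular, the system is not iISS in any $L^p$.
\end{theorem}

We first build an equation with an increasing family of equilibria $w_s$. Short pulses, applied alternately at the two ends of the interval, move the state up along this family. A weak damping then removes the nonzero equilibria.

\begin{proof}
\emph{Step 1: the equilibria.}
Let $\chi,\zeta:[0,\pi]\to[0,1]$ be smooth. We require $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\pi]$. The function $\zeta$ equals $1$ on $[1,2]$ and is supported in the interior of $J=[1/2,5/2]$. For $j\ge1$ and $s\in[j-1,j]$ put
\[
m_j=\begin{cases}j^{-3\chi/2},&j\text{ odd},\\ j^{-3(1-\chi)/2},&j\text{ even},\end{cases}
\qquad\psi_j=m_j\sin z,\qquad
w_s=\sum_{i<j}\psi_i+(s-j+1)\psi_j .
\]
We have $m_1=1$, $m_j\le1$ and $m_j+m_{j+1}\ge(j+1)^{-3/4}$. Hence
\begin{equation}\label{eq:ws}
w_s\ge cs^{1/4}\sin z\quad(s\ge1),\qquad
\log(1+j)\le C\log(e+w_{j-1})\ \text{ on }J .
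\end{equation}

For $z\in G$ and $w\ge0$ let $s$ be determined by $w_s(z)=w$. With primes denoting derivatives in $z$, put
\[
g_1(z,w)=w_s'(z),\qquad g_2(z,w)=-w_s''(z).
\]
These functions are locally Lipschitz and vanish for $w=0$. For $z\notin(1,2)$ we have $g_2=w$. For $z\in J$ and $s\in(j-1,j)$,
\[
\partial_wg_1=(\log\psi_j)',\qquad\partial_wg_2=-(\log\psi_j)''-\big((\log\psi_j)'\big)^2 .
\]
By \eqref{eq:ws}, on $J$ we obtain
\begin{equation}\label{eq:g}
|\partial_wg_1|\le C\log(e+w),\qquad -C\log^2(e+w)\le\partial_wg_2\le C\log(e+w).
\end{equation}
Fix $b$ such that $3\|\chi'\|_\infty\log j\le b\log(e+w_{j-1})$ on $J$ for all $j$, and define
\begin{align*}
f_0(z,w,\xi)&=g_2(z,w_+)+b\,\zeta(z)\log(e+w_+)\min\{1,|\xi-g_1(z,w_+)|\},\\
f(z,w,\xi)&=f_0(z,w,\xi)-\zeta(z)D(w_+).
\end{align*}
Here $D$ is a Lipschitz function with $D(0)=0$ and $D>0$ on $(0,\infty)$, to be chosen in Step 4.

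By \eqref{eq:g}, both $f_0$ and $f$ satisfy (H1) with $\ell(R)=O(\log R)$. Using $\log(e+w)\le1+w$, we also get
\begin{equation}\label{eq:one}
f\le f_0\le Cw\log(e+w)+C|\xi|\quad(w\ge0),\qquad f=f_0\ge0\quad(w\le0).
\end{equation}
Comparison with spatially constant functions shows that both systems are forward complete. Denote their solution maps by $\phi_0$ and $\phi$. Each $w_s$ is an equilibrium for $f_0$ and a supersolution for $f$.

\emph{Step 2: proof of (i), for any such $D$.}
Fix $s_0$. Let $s_*$ be the infimum of all $s\ge0$ such that $\phi(t,w_{s_0},0)\le w_s$ for some $t$, and suppose that $s_*>0$. Then $w_{s_*}$ is a supersolution but not a solution. The strong maximum principle and Hopf's lemma give $\phi(1,w_{s_*},0)\le w_{s_*}-2a\sin z$ for some $a\in(0,s_*)$. By \eqref{eq:sup} and \eqref{eq:grad}, for $s>s_*$ close to $s_*$,
\[
\phi(1,w_s,0)\le w_{s_*}-a\sin z\le w_{s_*-a}.
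\]
This contradicts the definition of $s_*$. So for every $s$ the norm $\|\phi(t,w_s,0)\|_\infty$ is at most $s$ and decreases to zero.

Now let $x$ be any solution with $u=0$. Take a fixed large $\Lambda$, let $Z$ be as in Lemma~\ref{lem:Z} with $Z_0=|x_0|$, and put $\Gamma(t)=C\int_0^t\log(e+\|x[s]\|_\infty)\,ds$. By \eqref{eq:one}, $|x|\le e^\Gamma Z$. Therefore
\[
\Gamma'\le C\big(\Gamma+\log(e+\|x_0\|_p)+\log(e/t)\big)\qquad(0<t\le\tau).
\]
Gronwall's inequality gives $e^{\Gamma(\tau)}\le(e+\|x_0\|_p)^C$. With $\sigma=C\|x_0\|_p(e+\|x_0\|_p)^C$, Lemma~\ref{lem:Z} yields $\|x[t]\|_p\le\sigma$ on $[0,\tau]$ and $|x[\tau]|\le\sigma\sin z$. For $t\ge\tau$, comparison gives
\[
-\sigma e^{-(t-\tau)}\sin z\le x[t]\le\phi(t-\tau,w_s,0),\qquad s=C(\sigma+\sigma^4).
\]
These bounds give a $\KL$ estimate as in \eqref{eq:KL}, which proves (i).

\emph{Step 3: moving from $w_{j-1}$ to $w_j$ without damping.}
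Let $j$ be odd. For even $j$ the two endpoints exchange roles. For $0<h\le1/4$ let $u^h$ be the input which vanishes at $z=\pi$ and at $z=0$ is the triangular pulse of height $1$ supported in $[0,2h]$. Let $Y\ge0$ solve $Y_t=Y_{zz}+Y$ with this input and $Y[0]=0$. The Poisson kernel of this equation and its $z$-derivative are bounded on $(0,1]\times[1,2]$, and the kernel is at least $c\sin z$ for $t\in[1/2,1]$. Hence
\[
Y+|Y_z|\le Ch\ \text{ on }[0,1]\times[1,2],\qquad Y[1]\ge ch\sin z .
\]

Let $s\in[j-1,j)$ and put
\[
h=c_1j^{-3/2}(j-s),\qquad v=j^{3/2}Y/\sin z,\qquad\underline x=w_s+\psi_jv .
\]
For a small $c_1$, independent of $j$ and $s$, we have $0\le v\le j-s$ and $|v_z|\le1$ on $[0,1]\times[1,2]$. Since $m_j(0)=j^{-3/2}$, the boundary values of $\underline x$ are $u^h$.

We claim that $\underline x$ is a subsolution for $f_0$ on $0\le t\le1$. For $z\notin(1,2)$ we have $\underline x_t-\underline x_{zz}=\underline x=g_2(z,\underline x)$. For $z\in[1,2]$ the value $\underline x$ lies between $w_{j-1}$ and $w_j$, so
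\[
g_2(z,\underline x)=-w_s''-v\psi_j'',\qquad\underline x_z-g_1(z,\underline x)=\psi_jv_z .
\]
Using $v_t-v_{zz}=2v_z\cot z$, we obtain
\[
\underline x_t-\underline x_{zz}-g_2(z,\underline x)=-2\frac{m_j'}{m_j}\psi_jv_z
\le3\|\chi'\|_\infty\log j\,|\psi_jv_z| .
\]
Since $|\psi_jv_z|\le1$, the choice of $b$ proves the claim. Consequently, with a fixed $c_2\in(0,1)$,
\[
\phi_0(1,w_s,u^h)\ge\underline x[1]\ge w_{s+c_2(j-s)} .
\]

Start from $s=j-1$ and repeat this step. The gap $j-s$ decreases geometrically, so it becomes arbitrarily small after finitely many pulses of total duration at most $2c_1j^{-3/2}/c_2$.

Add one last pulse with $h=j^{-3/2}/4$. By the strong maximum principle and Hopf's lemma, $\phi_0(1,w_j,u^h)\ge w_j+2e_j\sin z$ for some $e_j\in(0,1/2)$. By \eqref{eq:sup} and \eqref{eq:grad}, $\phi_0(1,w_s,u^h)\ge w_j+e_j\sin z$ for $s$ close to $j$.

We have constructed a continuous input $u_j$ on an interval $[0,t_j]$, $t_j\ge1$, with values in $[0,1]$. It vanishes at $t=0$, at $t=t_j$, and outside a set of times of measure $Cj^{-3/2}$. The solution $x^j[t]=\phi_0(t,w_{j-1},u_j)$ satisfies
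\[
x^j\ge w_{j-1},\qquad x^j[t_j]\ge w_j+e_j\sin z .
\]

\emph{Step 4: choice of the damping and proof of (ii).}
For $j\ge2$ form $B_0$ with $\Lambda=\ell(1+\max x^j)$, and put $E_j=\varepsilon_je^{\Lambda^2t}B_0$. Choose $\varepsilon_j\in(0,1)$ so small that $E_j\le e_j\sin z$ on $[0,t_j]$. Since $PE_j\ge\Lambda^2E_j+\varepsilon_j$, the function $\underline x=x^j-E_j$ satisfies
\[
\underline x_t-\underline x_{zz}\le f_0(z,\underline x,\underline x_z)-\varepsilon_j,\qquad
\underline x\ge\tfrac12w_{j-1},\qquad\underline x[t_j]\ge w_j .
\]

The numbers $a_j=\frac12\min_Jw_{j-1}$ tend to infinity, and $a_{j+1}-a_j\ge cj^{-3/2}$. Let $D$ be piecewise affine with $D(0)=0$ and $D(a_j)=2^{-j}\min_{2\le i\le j}\varepsilon_i$. Then $D$ is Lipschitz, positive on $(0,\infty)$, and at most $\varepsilon_j$ on $[a_j,\infty)$. Hence $\underline x$ is a subsolution for $f$, and
\[
\phi(t_j,w_{j-1},u_j)\ge w_j\qquad(j\ge2).
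\]

Start from $w_{j_0-1}$ and apply $u_{j_0},u_{j_0+1},\dots$ in succession. By monotonicity and \eqref{eq:ws}, the solution is unbounded in $L^1$. The input vanishes outside a set of times of measure $C\sum_{j\ge j_0}j^{-3/2}$, which is less than $\eta$ for large $j_0$. This proves (ii). Finally, $\int_0^\infty\mu(U)\,dt\le\eta\mu(1)$ for every $\mu\in\K$, so the system is not iISS.
\end{proof}

\section{Conclusions}

Monotonicity reduces ISS of a scalar parabolic equation to constant inputs \cite{MKK18}. Under (H1) and (H2), monotonicity together with the Harnack inequality reduces iISS to the zero input. Any method which proves global existence and convergence of the undisturbed solutions therefore also proves robustness with respect to Dirichlet disturbances of finite energy.

Condition (H2) is two-sided, so it excludes strong absorption such as $-x^3$. It is sharp in the class (H1), but our counterexample depends on the gradient. We do not know the optimal growth condition for nonlinearities of the form $f(z,x)$.

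\end{document}
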